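# Family Size and Alignment Fidelity

Claude

*Autonomous unpublished manuscript*

How much better can two weakly similar sequences be aligned when other members of their family are available? We answer this, up to absolute constant factors, for $n$ long binary sequences that descend independently from one random ancestor, share a starting point, and have equal, known mutation rates. If a letter escapes substitution with probability $p$, and single-letter insertions and deletions each have rate $q\le 1/2$, the best fidelity attainable by any method is of order $\min(1,\,np^4/q,\,p^2/q)$. An algorithm of nearly linear cost attains this order. In particular, some families can be aligned almost perfectly although any given pair of members is almost indistinguishable from unrelated strings.

Distantly related genes are often compared as a family, each member being matched against the *profile*, or column-by-column average, of the others [1]. A similarity too faint to trace in one pair may stand out when many sequences are superposed. The procedure is circular, however, since a profile is informative only if its sequences are already aligned. It also faces a computational obstacle: optimizing the standard multiple-alignment score is NP-hard [2].

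A *multiple alignment* assigns every letter to a column, in strictly increasing order along each sequence. Its *fidelity* is the fraction of truly related pairs of letters that share a column. Hwa and Lässig [3] used fidelity as an order parameter. They described the minimum-energy alignment of two sequences as a directed path pinned by the true evolutionary path, and predicted a detection threshold (see also [4]). For $n>2$ sequences the path has $n-1$ transverse directions, and they concluded that detection becomes harder. Their remark raises a question about the data themselves: how does the *best attainable* fidelity depend on $n$?

Rigorous alignment guarantees are known for pairs at small mutation rates [5], for trees with very rare insertions and deletions (indels) [6], and for densely sampled phylogenies [7]. Comparisons of block sums, made one pair of strings at a time, are used in trace reconstruction [8] and for the deletion channel [9]. For a random walk hidden in independent Gaussian noise, the length needed for detection is known [10]. Numerical and scaling arguments for that model indicate no threshold and a localization length inversely proportional to the squared signal [11], which corresponds to the case $n=2$ below. These works do not determine the gain from a growing family of weak homologs.

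Here we determine that gain for a version of the evolution model of [3] with $n$ daughters. The ancestor $A_1,A_2,\dots$ consists of independent uniform signs. Each daughter $P^a$ is written independently given the ancestor. For every site $s=1,2,\dots$, a uniform sign is first inserted with probability $q$. The site is then deleted with probability $q$, and otherwise *copied*. A copy is left equal to $A_s$ with probability $p$, and is otherwise resampled uniformly. (The indel rate of [3] is $\tilde p=2q$.) Let $L_a(s)$ be the number of letters written up to and including step $s$. The copy of $s$, if present, has position $L_a(s)$, and $R_a(s)=L_a(s)-s$ is a centered random walk with steps $0,\pm1$ of variance at most $2q$.

An alignment method receives the first $N$ letters of each daughter. Two copies of the same site form a *homologous pair*, and there are asymptotically $\binom n2(1-q)^2N$ such pairs. Let $F_w$ be the expected number of them placed at most $w$ columns apart, divided by $\binom n2(1-q)^2N$. The fidelity is $F=F_0$. Put

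$$\kappa=\min(np^4,\,p^2),\qquad \xi=q/\kappa. \tag{1}$$

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

**Theorem.** *Let $n\ge2$, $0<p\le1$ and $0<q\le1/2$.*

*(a) For every alignment method and every integer $w\ge0$,*
$$\limsup_{N\to\infty}F_w\le C(2w+1)/\xi .$$

*(b) Let $0<\varepsilon<1$, let $w\ge\xi/\varepsilon^4$ be an integer, and let $N\ge 9w/(\varepsilon^3\kappa)$. Given $p$ and $q$, a randomized algorithm using $O(nN\log N)$ arithmetic operations achieves $F_{2w}\ge1-C\varepsilon$. If $w=1$, it achieves $F\ge1-C\varepsilon$. For general $w$, a variant achieves $F\ge(1-C\varepsilon)/(10w)$.*

*(c) The first $N$ letters of any two given daughters are within total variation distance $C(p^8N/q)^{1/4}$ of two independent uniform strings.*

Taking $\varepsilon$ to be a small constant and $w=\lceil\xi/\varepsilon^4\rceil$, we find that the optimal fidelity for long sequences satisfies

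$$F^\star\asymp\min\Big(1,\ \frac{np^4}{q},\ \frac{p^2}{q}\Big), \tag{2}$$

uniformly in all three parameters. For $\xi\ge1$, parts (a) and (b) identify $\xi$ as the *localization length*, the scale on which most homologous pairs can be located.

Heuristically, $\kappa$ is the information that one letter carries about a correctly aligned profile of the other daughters. A daughter drifts by $W$ columns over $W^2/q$ letters. At resolution $W$, that stretch supplies about $W/q$ independent block sums, enough to follow the drift if $\kappa W/q\gtrsim1$. The proof of (a) grants the correct alignment of all but one daughter for free. The main point is (b): having to build the profile from unaligned sequences costs only a constant factor, however large $n$ is.

We begin with the *upper bound* (a). Fix a small constant $c_0$, to be chosen below. We may assume $c_0\xi\ge2$, since the bound is trivial otherwise. Set

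$$T=\lfloor c_0^2\xi^2/q\rfloor,\qquad \sigma=\sqrt{qT},$$

so that $1\le c_0\xi/2\le\sigma\le c_0\xi$. Fix a site $t>T$. We show that its copies in daughters 1 and 2 share a column with probability at most $C/\sigma$.

Consider the stretch formed by the sites $|s-t|<T$ and the $2T$ insertion slots adjacent to them. Let an oracle reveal daughters $2,\dots,n$ with all their indels, the letters and indels of daughter 1 outside the stretch, and the word $X_1\cdots X_l$ that the stretch produces in daughter 1. These data determine the input of the method and locate the copy of $t$ in daughter 2. It therefore suffices to bound the probability of guessing the position $x$ of the copy of $t$ in $X$. Data from outside the stretch are independent of those inside and can be ignored.

Let $\mu_s$ be $p$ times the conditional mean of $A_s$ given its copies in daughters $2,\dots,n$. The $\mu_s$ are independent, identically distributed and symmetric. Given those copies, the copies in daughter 1 are independent with means $\mu_s$. If $S$ is the sum of the revealed copies of $s$, then

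$$|\mu_s|=p\,|\tanh(S\operatorname{artanh}p)|\le p\min(1,p|S|),$$

with the obvious interpretation at $p=1$. Conditioning on $A_s$ gives $\|S\|_4\le np+C\sqrt n$, which is at most $C\sqrt n$ when $np^2\le1$. In all cases, therefore,

$$\|\mu_s\|_4^2\le C\kappa. \tag{3}$$

Let $\mathbb E_0$ denote the average in which $(X_i)_{i\in\mathbb Z}$ are independent uniform signs, independent of the $\mu_s$. Norms of random variables in this part of the proof refer to $\mathbb E_0$. Relabel the sites of the stretch to the left of $t$ as $1,\dots,T-1$, and define the *partition function*

$$Z(x)=\Big\langle \mathbf 1\{\text{the left half produces }x-1\text{ letters}\}\prod_{s<T\text{ copied}}(1+\mu_sX_{i(s)})\Big\rangle .$$

Here $i(s)$ is the position of the copy of $s$, and the brackets average over the indels of daughter 1. Define $Z'$ in the same way for the right half, reading the word backwards from $X_l$. For each $l$, the process $Z'$ has the same law as $Z$.

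The joint density of the data and of the event that the word has length $l$, with the copy of $t$ at $x$, is $(1-q)(1+\mu_tX_x)Z(x)Z'(l+1-x)$. Hence

$$\mathbb P(\text{correct guess})\le2\sum_l\mathbb E_0\max_x Z(x)Z'(l+1-x). \tag{4}$$

We claim that

$$\Big\|\sup_x e^{|x-T|/2\sigma}Z(x)\Big\|_4\le C/\sigma. \tag{5}$$

Given (5), the Cauchy–Schwarz inequality bounds the right side of (4) by $C\sigma^{-2}\sum_l e^{-|l+1-2T|/2\sigma}\le C/\sigma$, as required.

To prove (5) we expand in the disorder, as is done for weakly disordered polymers [12]. Let $G_u$ be the law of $1+\mathrm{Bin}(u,q)+\mathrm{Bin}(u-1,1-q)$, with independent binomials. This is the distance between the copies of two sites $u$ apart. Expanding the product gives

$$Z(x)=\sum_{k\ge0}(1-q)^k\sum_{\substack{0<s_1<\dots<s_k<T\\0<i_1<\dots<i_k}}\ \prod_{j=1}^{k+1}G_{s_j-s_{j-1}}(i_j-i_{j-1})\prod_{j=1}^k\mu_{s_j}X_{i_j}, \tag{6}$$

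where $s_0=i_0=0$, $s_{k+1}=T$ and $i_{k+1}=x$. Both index lists are increasing, so distinct terms contain distinct monomials.

For $\lambda=\pm1/\sigma$, the function $Z_\lambda(x)=e^{\lambda(x-T)}Z(x)$ has the same expansion with $G_u(i)$ replaced by $g_u(i)=e^{\lambda(i-u)}G_u(i)$. For $u\le T$, the total mass of $g_u$ is

$$(1-q+qe^{\lambda})^u(1-q+qe^{-\lambda})^{u-1}\le C(1+2q\lambda^2)^T\le C .$$

After normalization, $g_u$ is the law of a constant plus independent Bernoulli variables, at least $u$ of which have variance at least $cq$. Thus $|\hat g_u(\theta)|\le Ce^{-cqu\theta^2}$ for $|\theta|\le\pi$. Writing $\nabla_dg(i)=g(i+d)-g(i)$, Fourier inversion and Parseval's identity yield

$$\begin{aligned}
\sup_i g_u(i)^2&\le \frac{C}{qu}, & \sum_{u\le T}\sum_i g_u(i)^2&\le \frac{C\sigma}{q},\\
\sup_i (\nabla_dg_u(i))^2&\le \frac{Cd^2}{(qu)^2}, &\quad \sum_{u\le T}\sum_i(\nabla_dg_u(i))^2&\le C\!\int\frac{\min(1,d^2\theta^2)}{q\theta^2}\,d\theta\le\frac{Cd}{q}.
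\end{aligned} \tag{7}$$

Bonami's inequality [13] states that a multilinear polynomial $f$ in independent uniform signs, with coefficients $f_I$, satisfies $\|f\|_4^2\le\sum_I3^{|I|}f_I^2$. Apply it conditionally on the $|\mu_s|$, and then use Minkowski's inequality and (3). It follows that $\|Z_\lambda(x)\|_4^2$ is at most

$$\sum_{k\ge0}(C\kappa)^k\sum_{u_1+\dots+u_{k+1}=T}\big(g_{u_1}^2*\dots*g_{u_{k+1}}^2\big)(x). \tag{8}$$

The same bound holds for $\|\nabla_dZ_\lambda(x)\|_4^2$ with the last factor replaced by $(\nabla_dg_{u_{k+1}})^2$.

In each term of (8), some $u_j$ is at least $T/(k+1)$. Bound that factor by its supremum, and sum the others freely using (7). Put $\rho=C\kappa\sigma/q\le Cc_0$, and choose $c_0$ so that $\rho\le1/2$. For $1\le d\le\sigma$ we obtain

$$\begin{aligned}
\|Z_\lambda(x)\|_4^2&\le C\sum_k(k+1)^2\rho^k\sigma^{-2}\le C\sigma^{-2},\\
\|\nabla_dZ_\lambda(x)\|_4^2&\le C\sum_k(k+1)^2\rho^k\big(d^2\sigma^{-4}+d\sigma^{-3}\big)\le Cd\sigma^{-3}.
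\end{aligned} \tag{9}$$

The two terms in the second line correspond to $j=k+1$ and $j\le k$.

Let $2^\nu\le\sigma<2^{\nu+1}$. In an interval of $2^\nu$ integers, each point is reached from the left end by at most one dyadic step of each length $2^j$, $j<\nu$. There are at most $2^{\nu-j}$ possible steps of that length. By (9), the maximum of $Z_\lambda$ over the interval has $L^4$ norm at most

$$C\sigma^{-1}+C\sum_{j<\nu}2^{(\nu-j)/4}\,2^{j/2}\sigma^{-3/2}\le C/\sigma .$$

Cover the integers by the intervals $T+2^\nu[v,v+1)$, $v\in\mathbb Z$. Take $\lambda=1/\sigma$ for $v\ge0$ and $\lambda=-1/\sigma$ for $v<0$. On interval $v$ we have $e^{|x-T|/2\sigma}Z(x)\le Ce^{-|v|/4}Z_\lambda(x)$. Summing over $v$ proves (5).

If a method places the two copies of $t$ within $w$ columns, a uniform choice among $2w+1$ columns gives a correct guess with probability $1/(2w+1)$. Such a placement therefore has probability at most $C(2w+1)/\xi$. Now sum over $T<t\le2N$. The sites $t\le T$ contribute at most $T$, and the remaining sites contribute at most $\sum_{t>2N}\mathbb P(L_1(t)\le N)\le C$, by Hoeffding's inequality. The argument applies to every pair of daughters, and (a) follows.

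The same expansion gives the *bound for a single pair*, part (c), by a second-moment argument like that of [10]. Reveal only daughter 2 and its indels, so that $|\mu_s|\le p^2$. The conditional density $\Lambda$ of the first $N$ letters of daughter 1, relative to uniform signs, is (6) with the last kernel omitted, with $i_k\le N$, and with no upper limit on $s_k$. Orthogonality of the monomials gives

$$\mathbb E_0(\Lambda-1)^2\le\sum_{k\ge1}(p^4\Sigma)^k,\qquad \Sigma=\sum_{u\ge1}\sum_{i\le N}G_u(i)^2\le C\sqrt{N/q}.$$

Here we used $\sum_iG_u(i)^2\le C/\sqrt{qu}$ for $u\le2N$, and Hoeffding's inequality for $u>2N$. Daughter 2 is itself uniform, so the total variation distance is at most $\frac12\|\Lambda-1\|_2$. This proves (c) when $p^4\sqrt{N/q}$ is small, and (c) is trivial otherwise.

We next construct the *algorithm* of part (b). It proceeds from coarse to fine resolution, as in Lucas–Kanade image registration [14] and the pairwise trace alignment of Chase and Peres [8]. At each resolution, all sequences are corrected at once against their current profile.

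We may assume that $\varepsilon$ is below a small absolute constant. Define

$$W_m=8\cdot4^mw,\qquad T_0=\Big\lceil\frac{W_0}{\varepsilon^2\kappa}\Big\rceil,\qquad T_m=8T_{m-1}+2W_m,\qquad \varepsilon_m=2^{-m/2}\varepsilon .$$

Then $8^mT_0\le T_m\le2\cdot8^mT_0$. Together with $w\ge\xi/\varepsilon^4$, this gives

$$\frac{W_m}{\kappa T_m}\le\varepsilon_m^2,\qquad \frac{qT_m}{W_m^2}\le\varepsilon_m^2. \tag{10}$$

Let $M$ be the largest $m$ with $T_m\le\varepsilon N$. It exists by the hypothesis on $N$, and $N\le9T_M/\varepsilon$.

A *block* of level $m$ is an array with $n$ rows, whose row $a$ is a window of $T_m$ consecutive letters of daughter $a$. The blocks of level $M$ use the windows $((k-1)T_M,kT_M]$, $1\le k\le N/T_M$, in all daughters. To process a block of level $m$, write $W=W_m$ and $T=T_m$, and denote its entries by $P^a[j]$. Let $\psi(d)=d$ for $|d|\le2W$ and $\psi(d)=0$ otherwise. Compute

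$$y_a=\frac1{np^2(1-q)^2T}\sum_{j,j'=1}^T\psi(j-j')\,P^a[j]\sum_{b=1}^nP^b[j'] . \tag{11}$$

The term $b=a$ vanishes because $\psi$ is odd. Draw a fresh uniform *reference row* $r$. Let $d_a$ be the multiple of $W/8$ in $[-W,W]$ nearest to $y_a-y_r$. In row $a$, keep the entries with

$$W+d_a<j\le T-W+d_a ,$$

and stack them into an array of width $T-2W$. If $m\ge1$, cut this array into eight blocks of level $m-1$. If $m=0$, output it as a gapless *piece* of the alignment. Discarded letters receive columns of their own between the pieces.

The windows of each level are disjoint and ordered, so the output is a valid alignment. Using column sums and running sums, (11) costs $O(nT)$ operations per block, and the total cost is $O(nN\log N)$. Since $\sum_{m\ge1}2W_m/T_m\le2\varepsilon^2$, the number $J_m$ of blocks of level $m$ satisfies

$$(1-2\varepsilon)N\le J_mT_m\le N. \tag{12}$$

To analyze a block, let $(u,u+T]$ be its window in daughter $a$. Put

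$$I_a=\{s:u<L_a(s)\le u+T\},\qquad j_a(s)=L_a(s)-u .$$

Let $H_{ab}$ be the set of sites in $I_a\cap I_b$ that are copied in both daughters. For fixed windows, the mean of $y_a$ given all indels is

$$\bar y_a=\frac1{n(1-q)^2T}\sum_{b\ne a}\ \sum_{s\in H_{ab}}\psi\big(j_a(s)-j_b(s)\big). \tag{13}$$

For the data-dependent windows of the algorithm, we define $\bar y_a$ by the same formula.

The first estimate controls the *noise in the letters*. With $J=J_m$, we claim that

$$\mathbb E\,\frac1{nJ}\sum_{\text{blocks of level }m}\ \sum_a|y_a-\bar y_a|\le C\varepsilon_mW . \tag{14}$$

The windows depend on the very letters being summed, so we prove a bound that is uniform over all windows the algorithm could produce. Condition on the indels. There are at most $J/7$ blocks above level $m$, and each shift $d_a$ has 17 possible values. The level-$m$ windows of one daughter therefore have at most $17^{J/7}\le2^J$ possible placements. Call a placement, together with a sign for each window, a *setting* of that daughter. There are at most $4^J$ settings. Using the signs to represent absolute values, we get

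$$\sum_{\text{blocks}}\sum_a|y_a-\bar y_a|\le\frac4{np^2T}\max_{\text{settings}}\sum_{a\ne b}\big(P^a\!\cdot K^{ab}P^b-\mathbb E\,P^a\!\cdot K^{ab}P^b\big). \tag{15}$$

The $N\times N$ matrix $K^{ab}$ depends only on the settings of $a$ and $b$. Its entries have modulus at most $2W$, and each row and column has at most $4W$ nonzero entries. Its operator and Frobenius norms thus satisfy $\|K^{ab}\|\le8W^2$ and $\|K^{ab}\|_F\le4\sqrt{NW^3}$. Put

$$\Phi(h)=\sqrt{hNW^3}+hW^2 .$$

We use the Hanson–Wright inequality [15]. If $z$ has independent centered entries bounded by 2, and $K$ is a real square matrix, then for $h\ge1$,

$$|z\cdot Kz-\mathbb E\,z\cdot Kz|\le C\big(\sqrt h\,\|K\|_F+h\|K\|\big) \tag{16}$$

with probability at least $1-2e^{-h}$.

Write $P^a=p\,\Pi^aA+\zeta^a$, where $(\Pi^aA)_i=A_s$ if letter $i$ is the copy of $s$, and $(\Pi^aA)_i=0$ if it is an insertion. Then $\|\Pi^a\|\le1$. Given $A$, all the $\zeta^a_i$ are independent, centered and bounded by 2. The terms containing $A$ will be treated one pair of daughters at a time, and the remaining term for all daughters jointly.

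Fix a pair $a\ne b$ and their settings, and write $K=K^{ab}$. The term quadratic in $A$ carries the whole mean. By (16), it deviates from that mean by at most $Cp^2\Phi(h)$. Applying (16) to the squared Euclidean norm of $K^{\mathsf T}\Pi^aA$ also gives

$$|K^{\mathsf T}\Pi^aA|\le C\big(\|K\|_F+\sqrt h\,\|K\|\big).$$

Hoeffding's inequality, given $A$, then bounds $|p\,\Pi^aA\cdot K\zeta^b|$ by $Cp\,\Phi(h)$. The other mixed term is handled in the same way. These bounds fail with probability at most $Ce^{-h}$. A union bound over the $16^J$ settings of the pair, followed by integration of the tail, bounds the expected maximum of these three terms by $Cp\,\Phi(J)$. All pairs together contribute at most $Cn^2p\,\Phi(J)$.

The remaining term $\sum_{a\ne b}\zeta^a\cdot K^{ab}\zeta^b$ is a single quadratic form with zero diagonal. Its two norms are at most $8nW^2$ and $4n\sqrt{NW^3}$. Apply (16) given $A$, with a union bound over all $4^{nJ}$ joint settings. The expected maximum is at most $Cn\,\Phi(nJ)$.

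Insert both contributions in (15), and use $W\le T$ and $N\le2JT$. The left side of (14) is then at most

$$CW\left(\sqrt{\frac{W}{p^2T}}+\sqrt{\frac{W}{np^4T}}+\frac{W}{p^2T}\right).$$

By (1) and (10), this proves (14). The two square roots account for the two branches of $\kappa$.

The second estimate controls the *indels within a window*. Fix $\eta=1/400$. For a window of daughter $a$ whose first letter lies in $((k-1)T,kT]$, let $\tau$ be the first site with $L_a(\tau)>(k-1)T$. Call the window *smooth* if

$$|R_a(s)-R_a(\tau)|\le\eta W/2\quad\text{for }\tau\le s\le\tau+3T .$$

For $b\ne a$, define

$$D_{ab}=\max_{I}\Big|\#\{s\in I\text{ copied in both }a\text{ and }b\}-(1-q)^2|I|\Big|,$$

where $I$ ranges over the subintervals of $[\tau,\tau+3T]$. For fixed $k$, the site $\tau$ is a stopping time. The Kolmogorov and Doob inequalities, with (10), give

$$\mathbb P(\text{not smooth})\le CqT/W^2\le C\varepsilon_m^2,\qquad \mathbb E D_{ab}\le C\sqrt T\le C\varepsilon_mT. \tag{17}$$

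Disjoint windows have distinct values of $k$, and $k\le N/T\le2J$. Hence (17) also holds, at the cost of a factor 2, for a uniformly chosen level-$m$ block of the algorithm.

Define the *offset* $x_a$ of row $a$ as the value of $j_a(s)-s$ at the first site of $I_a$. For a smooth window, $L_a(\tau+3T)>(k+1)T$. Therefore $I_a\subset[\tau,\tau+3T]$, and

$$|j_a(s)-s-x_a|\le\eta W\quad\text{for all }s\in I_a. \tag{18}$$

At the two ends of $I_a$, the value of $j_a$ lies in $\{1,2\}$ and $\{T-1,T\}$, respectively. If two smooth rows have $|x_a-x_b|\le W$, it follows that $|I_a\cap I_b|$ differs from $T$ by at most $W+\eta W+2\le2W$. Consequently

$$\big||H_{ab}|-(1-q)^2T\big|\le D_{ab}+2W. \tag{19}$$

Call row $a$ *faulty* in a block if its window is not smooth, or if

$$\frac{|y_a-\bar y_a|}{W}+\frac8{nT}\sum_{b\ne a}(D_{ab}+2W)>\eta. \tag{20}$$

By (10), (14), (17) and Markov's inequality, the expected fraction of faulty rows in a uniformly chosen block of level $m$ is at most $C\varepsilon_m$.

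We can now show that *one step improves the resolution fourfold*. Suppose that a set $\mathcal G$ of at least $(1-\eta)n$ rows contains the reference row, contains no faulty row, and has $|x_a-x_b|\le W$ for all $a,b\in\mathcal G$. Let $\bar x$ be the mean offset over $\mathcal G$, and fix $a\in\mathcal G$.

For $b\in\mathcal G\setminus\{a\}$, each argument of $\psi$ in (13) is within $2\eta W$ of $x_a-x_b$, by (18). It thus lies in the linear range of $\psi$. With (19), this gives

$$\Big|\frac1{(1-q)^2T}\sum_{s\in H_{ab}}\psi\big(j_a(s)-j_b(s)\big)-(x_a-x_b)\Big|\le2\eta W+\frac{8W}{T}(D_{ab}+2W).$$

For $b\notin\mathcal G$, the normalized sum has modulus at most $8W$, so these rows contribute at most $8\eta W$ to $\bar y_a$. Also, $n^{-1}\sum_{b\in\mathcal G}(x_a-x_b)$ is within $\eta W$ of $x_a-\bar x$. Since (20) fails for row $a$, the errors add up to $|y_a-(x_a-\bar x)|\le12\eta W$. The same bound holds for the reference row, so

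$$|(y_a-y_r)-(x_a-x_r)|\le24\eta W. \tag{21}$$

Restricting $y_a-y_r$ to $[-W,W]$ cannot increase this error, and rounding adds at most $W/16$. Now use (18) again. After the shifts, the values of "column minus site" in any two rows of $\mathcal G$ differ by at most

$$2\,(24\eta W+W/16+\eta W)=W/4. \tag{22}$$

If $m\ge1$, the offsets of $\mathcal G$ in each of the eight new blocks are therefore within $W_{m-1}$ of each other. If $m=0$, every retained homologous pair between rows of $\mathcal G$ is within $2w$ columns. If moreover $w=1$, then $W=8$ and the right side of (21) is $0.48$. In this case $d_a=x_a-x_r$ exactly, and the integer on the left of (18) vanishes. Every such pair then shares a column.

It remains to *add up the losses over all levels*. Call a daughter regular if $|R_a(s)|\le W_M/2$ for all $s\le2N$. This fails with probability at most

$$CqN/W_M^2\le C\varepsilon_M^2/\varepsilon\le C\varepsilon_M .$$

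A regular daughter has $L_a(2N)>N$. Hence, in every block of level $M$, the offsets of regular daughters are within $W_M$ of each other.

Choose a block $B_0$ of level 0 uniformly, and let $B_1,\dots,B_M$ be the blocks from which it was cut. Each $B_m$ is uniform within its level. Let $\mathcal G_m$ consist of the regular daughters that are not faulty in any of $B_m,\dots,B_M$. Summing a geometric series gives

$$\mathbb E\,(n-|\mathcal G_m|)\le C\varepsilon_mn .$$

The reference row of $B_m$ is independent of $\mathcal G_m$, so it falls outside $\mathcal G_m$ with probability at most $C\varepsilon_m$. Thus, with probability at least $1-C\varepsilon$, every reference lies in its set and $|\mathcal G_0|\ge(1-\eta)n$. On this event, (22) applies inductively from level $M$ down to level 0.

The last step discards $2W_0$ letters from each row. By (19), distinct rows $a,b\in\mathcal G_0$ therefore have at least

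$$(1-q)^2T_0-D_{ab}-6W_0$$

homologous pairs within $2w$ columns in the piece obtained from $B_0$. Averaged over all pairs of rows, the expected number is at least $(1-C\varepsilon)(1-q)^2T_0$, by (10) and (17). Multiplying by $J_0$ and using (12), we obtain $F_{2w}\ge1-C\varepsilon$, and $F\ge1-C\varepsilon$ when $w=1$.

For the variant, widen each piece by $4w$ columns and shift its rows by independent uniform elements of $\{0,\dots,4w\}$. A pair displaced by at most $2w$ then shares a column with probability at least $(2w+1)/(4w+1)^2\ge1/(10w)$. This completes the proof of the theorem. ∎

The theorem yields a criterion for the *number of homologs required*. For long sequences, a prescribed fidelity $f\in(0,1)$ is attainable if

$$n\ge K\,q/p^4\quad\text{and}\quad p^2\ge Kq, \tag{23}$$

with $K=C(1-f)^{-4}$. Both inequalities are necessary with $K=cf$. There are thus three regimes. For $q\ll p^4$, two sequences suffice. For $p^4\ll q\ll p^2$, a family of size of order $q/p^4$ is necessary and sufficient. For $p^2\ll q$, no family is large enough.

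In the middle regime, the family can contain an alignment of which a single pair shows almost no trace. Let $p\to0$ with

$$q=p^3,\qquad n=\lceil p^{-3/2}\rceil,\qquad N=\lceil p^{-4}\rceil ,$$

so that each daughter has about $2/p$ indels. By (c), any given pair is within total variation distance $Cp^{1/4}$ of unrelated strings. Yet (b), with $w=1$ and $\varepsilon=p^{1/8}$, aligns the family with fidelity at least $1-Cp^{1/8}$.

Four comments concern the scope of these results. (i) The fidelity of [3] counts only pairs in which neither copy was resampled. Given the ancestor, the indels and all letters, a homologous pair is of this kind with probability at most $4p^2$, compared with $p^2$ a priori. With that convention, the fractions of recovered and of missed pairs each grow by at most a factor of four. Since the final random shifts are independent of the data, (2) is unchanged. (ii) The proof of (a) also applies when the ancestor is revealed, with $\mu_s=pA_s$ and $\kappa=p^2$. Once $n\ge p^{-2}$, knowing the ancestor would improve the fidelity by at most a constant factor. (iii) The optimal fidelity is positive for every $p>0$ and $n\ge2$. The scale $p^2\sim q$ of the threshold predicted in [3] reappears in (23), as the limit of accurate alignment for arbitrarily large families. Our upper bound covers energy minimization, but our lower bound uses a different procedure, so it does not decide whether a fixed energy function has a threshold. (iv) The constants have not been optimized. We have not treated general phylogenies, unequal rates or unknown starting points.

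In summary, for independent descendants of a random binary ancestor, the optimal alignment fidelity grows in proportion to the number of sequences. The growth ends when the fidelity is of order one or when $n$ reaches order $p^{-2}$. Up to a constant factor, an unaligned family is as useful for placing a sequence as a perfectly aligned one, and its information can be extracted in nearly linear time.

---

[1] M. Gribskov, A. D. McLachlan, and D. Eisenberg, Proc. Natl. Acad. Sci. USA **84**, 4355 (1987); G. J. Barton and M. J. E. Sternberg, J. Mol. Biol. **198**, 327 (1987).

[2] L. Wang and T. Jiang, J. Comput. Biol. **1**, 337 (1994).

[3] T. Hwa and M. Lässig, Phys. Rev. Lett. **76**, 2591 (1996); arXiv:cond-mat/9511072.

[4] D. Drasdo, T. Hwa, and M. Lässig, arXiv:physics/9802023.

[5] A. Ganesh and A. Sy, arXiv:2007.03040.

[6] A. Andoni, C. Daskalakis, A. Hassidim, and S. Roch, arXiv:0912.2577.

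[7] B. Legried and S. Roch, arXiv:2207.12543.

[8] N. Holden, R. Pemantle, Y. Peres, and A. Zhai, arXiv:1801.04783; Z. Chase and Y. Peres, arXiv:2107.06454.

[9] R. Jeong and F. Pernice, arXiv:2604.07234.

[10] E. Arias-Castro, E. J. Candès, H. Helgason, and O. Zeitouni, Ann. Statist. **36**, 1726 (2008).

[11] S. W. P. Kim and A. Lamacraft, arXiv:2404.07263.

[12] T. Alberts, K. Khanin, and J. Quastel, Ann. Probab. **42**, 1212 (2014).

[13] A. Bonami, Ann. Inst. Fourier **20**, 335 (1970); R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Chap. 9.

[14] B. D. Lucas and T. Kanade, in *Proceedings of the 7th International Joint Conference on Artificial Intelligence* (1981), p. 674.

[15] M. Rudelson and R. Vershynin, Electron. Commun. Probab. **18**, no. 82 (2013), Theorem 1.1.
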